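# Half the Width Suffices: Identified-Set Geometry of the Output Layer under Top-$K$ Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$K$ API hides all but $K$ logits of each prompt, yet every prompt passes through the same output layer of width $d$. We ask how large $K$ must be before this sharing identifies the layer. Linear algebra suggests $K=d+2$, because almost every output layer can match any $d+1$ logits. We prove that the threshold is $d/2+O(1)$.

For $K\le d/2$, unlimited queries leave each next-token distribution as ambiguous as a single call does. For $K\ge d/2+3$, every output layer in general convex position is determined up to an affine change of coordinates, provided the hidden-state directions are dense. No logit bias or model of the hidden-state distribution is needed. For $d/2+3\le K\le d+1$, the identified set after $N$ random prompts has radius of order $N^{-1/(d+2-K)}$. No estimator improves this exponent when the hidden-state distribution is unknown.

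## 1 Introduction

A top-$K$ response makes two kinds of statement. It reports $K$ scores, and it asserts that no other token scored higher. Algebraic extraction attacks use the first statement. The second consists only of inequalities, but they concern almost the whole vocabulary, and all prompts impose them on one output layer. When do these inequalities give that layer away?

Nie et al. [1] determined what a single response leaves open: a set of next-token distributions with an explicit total-variation diameter $U_K$. Their composition result assumes that prompts are uncoupled, and they note that low-rank structure might reduce the ambiguity. The attacks of [2, 3] exploit low rank, but use logit bias to read more logits per prompt than the model has hidden dimensions. With $K\le d+1$ and no logit bias, the revealed values alone exclude no output layer in general position.

**This paper.** We study the identified set of the output layer itself. The attacker knows the width $d$ and treats the hidden states as unrestricted unknowns. We locate the point where this set collapses, up to an additive constant independent of the width and the vocabulary size.

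**Contributions.**

1. **Identification at half the width** (§3). For $2K\ge d+6$, top-$K$ gaps identify every output layer in general convex position. This holds against all competitors of width at most $d$, including degenerate ones. The conclusion can fail at $K=\lfloor d/2\rfloor+1$.
2. **A jump in per-position ambiguity** (§3). For $2K\le d$, the single-call identified set survives unlimited adaptive querying. Above the threshold, its dimension falls from $V-K$ to $d+1-K$, where $V$ is the vocabulary size.
3. **The exact recovery exponent** (§4). For $d/2+3\le K\le d+1$, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(d+2-K)})$ random prompts.

These results concern the information in the responses. They do not provide an efficient attack.

## 2 Related Work

**Output-layer extraction.** Carlini et al. [2] and Finlayson et al. [3] recover the column space of the output layer by linear algebra. Khanbayov and Kurban [4] measure the threshold $K=d+1$ for recovering a hidden state when the layer is known.

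The closest work is that of Finlayson et al. [5]. They recover the column space from full token rankings, assuming Gaussian hidden states and equal logit variances. They also observe empirically that censoring inequalities distinguish models at $K<d$, and that the required $K$ approaches $d$ as the models become similar. We show that, given logit gaps and enough prompts, $\lceil d/2\rceil+3$ logits exclude every inequivalent competitor, however similar.

**Matrix completion.** In deterministic low-rank completion, a vector constrains a generic subspace only if it has more observed entries than the rank [6]. Cao, Liang and Valiant [7] recover a subspace from two entries per vector by estimating moments, using uniformly random observation positions. Here the positions depend on the values, and the identification theorem uses no frequencies.

**Neighborly polytopes.** Points on the moment curve in dimension $2K$ make every $K$-set a face [8]. Grivas et al. [9] and Zucchet et al. [10] apply neighborliness to the expressivity of output layers. Basri and Jacobs [11] bound how many top probabilities a layer can prescribe. Our negative result for $2K\le d$ is a short adaptation of the moment-curve construction. The main contribution is the converse: just past the point where one layer can imitate all others, no layer can imitate an inequivalent one in general convex position.

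**Polytope reconstruction.** Half the dimension also appears in Perles's theorem that the $\lfloor d/2\rfloor$-skeleton determines the combinatorial type of a simplicial $d$-polytope (see [12]). We recover the affine type, from one-sided data: a competitor must reproduce the teacher's responses but may be capable of others. Our local argument uses planar Gale duality [13]. Our gluing lemma is an analogue, for hyperplane caps, of the partition of unity for affine stresses of Novik and Zheng [14]. It is an affine rigidity statement in the sense of Gortler et al. [15].

## 3 The Identified Set of a Shared Output Layer

### 3.1 Observation Model

The teacher has a *head* $W\in\mathbb R^{V\times d}$ with rows $w_1,\dots,w_V$. Throughout, $d\ge3$, $V\ge d+3$ and $K<V$. A prompt with hidden state $h$ has logits $z=Wh$. The *logit space* is
$$L=\operatorname{col}(W)+\mathbb R\mathbf 1 .$$
Knowing $L$ is equivalent to knowing the points $w_v$ up to an invertible affine map.

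**Access model.** We use the unnormalized access model of [1]. A query returns a top-$K$ set $A$ and the gaps $s=(z_v-\tau)_{v\in A}$, where $\tau$ is the $K$-th largest logit. Ties are broken arbitrarily.

A vector $z'$ is *compatible* with $(A,s)$ if $z'_A=s$ and $z'_u\le0$ for $u\notin A$. Let $\bar{\mathcal S}_K$ be the closure of the softmax image of the compatible vectors. By [1, Theorem 1], its TV diameter is
$$U_K=\frac{V-K}{V-K+\sum_{v\in A}e^{s_v}}.$$

**Definition 1 (Identified set of heads).** A *candidate* is a subspace $L'\subset\mathbb R^V$ containing $\mathbf 1$, with $\dim L'\le d+1$. It *explains* an observation if it contains a compatible vector. The identified set $\mathcal H$ consists of the candidates that explain all observations. For the first $N$ prompts we write $\mathcal H_N$ and set
$$\Delta_N=\sup_{L'\in\mathcal H_N}\operatorname{dist}(L,L'),\qquad \operatorname{dist}(L,L')=\|\Pi_L-\Pi_{L'}\|_{\rm op},$$
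where $\Pi$ denotes orthogonal projection.

A tuple of next-token distributions is *feasible* if it arises from compatible vectors in a single $L'\in\mathcal H$. Note that explaining $(A,s)$ is unaffected by positive rescaling of $s$.

**Definition 2 (Regular head).** A head is *regular* if any $d+1$ of its rows are affinely independent and every token is the unique argmax for some hidden state.

Almost every head with unit-norm rows is regular. In trained models, tokens that can never be the argmax are rare [16]. Affine independence has two consequences that we use repeatedly:

- **(G1)** Restriction of $L$ to any $d+1$ tokens is a bijection onto $\mathbb R^{d+1}$. In particular, a nonzero $z\in L$ has at most $d$ zeros.
- **(G2)** A nonzero $a\in L^\perp$ has at least $d+2$ nonzero entries.

### 3.2 Below Half the Width

**Theorem 3 (No gain from other prompts).** Let $2K\le d$. For any teacher and any collection of queries, finite or infinite, $\mathcal H\ne\{L\}$. At any $m\le d-2K+1$ of the queried prompts, the closure of the feasible tuples is the product of the single-call sets $\bar{\mathcal S}_K$. In particular, each prompt retains TV diameter $U_K$.

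*Proof.* For distinct reals $\xi_1,\dots,\xi_V$, let
$$L_\xi=\{(g(\xi_v))_v:\ g\text{ a polynomial of degree at most }2K\}.$$
This space explains every observation $(A,s)$. Indeed, let $\ell$ interpolate $s$ on $A$ with degree below $K$, and take
$$g(\xi)=\ell(\xi)-M\prod_{v\in A}(\xi-\xi_v)^2$$
with $M$ large. Moving one node changes $L_\xi$, so $\mathcal H\neq\{L\}$.

Now choose compatible vectors $z^{(1)},\dots,z^{(m)}$. By density, we may assume that the censored entries of $z^{(1)}$ are negative and distinct. No value then occurs in $z^{(1)}$ more than $K$ times. A large multiple $f$ of the degree-$K$ Chebyshev polynomial takes each of these values at $K$ distinct points. We can therefore choose distinct nodes with $f(\xi_v)=z^{(1)}_v$.

The space $L_\xi+\operatorname{span}(z^{(2)},\dots,z^{(m)})$ has dimension at most $2K+m\le d+1$. It lies in $\mathcal H$ and contains all $m$ vectors. ∎

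### 3.3 Above Half the Width

**Theorem 4 (Half-width identification).** Let $W$ be regular and $2K\ge d+6$. Suppose the directions $h_n/\|h_n\|$ of the queried hidden states are dense in the unit sphere. Then $\Delta_N\to0$. In particular, the full sequence of responses gives $\mathcal H=\{L\}$.

Since narrower candidates are excluded too, $d$ is the smallest width that explains the responses. The proof uses censoring through a single inequality.

**Lemma 5 (Censoring inequality).** Suppose $L'$ explains $(A,s)$, and $a\in L'^\perp$ satisfies $a_u\le0$ for all $u\notin A$. Then $\sum_{v\in A}a_vs_v\le0$.

*Proof.* For a compatible $z'\in L'$, we have $0=\sum_{v\in A}a_vs_v+\sum_{u\notin A}a_uz'_u$. The last sum is nonnegative. ∎

*Proof sketch of Theorem 4 (full proof in Appendices A.1–A.4).*

**Local step.** Take a hyperplane through $d$ token embeddings with exactly three tokens above it. Near its normal direction, the $d$ tokens almost tie, and any half of them can enter the top $K$.

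Every competitor has a plane of affine dependences on these $d+3$ tokens. Rotating a dependence $a$ to $-a$ in this plane passes through dependences whose signs are about evenly split. For these, Lemma 5 applies to $a$ on some prompts and to $-a$ on others. The opposing inequalities force the competitor's dependences to equal the teacher's.

**Global step.** The dependences supported on such sets of $d+3$ tokens span $L^\perp$. ∎

**Proposition 6 (Near-sharpness).** For $K=\lfloor d/2\rfloor+1$, some regular head has $\mathcal H\ne\{L\}$ even when every hidden state is queried.

The least $K$ that identifies every regular head therefore lies between $\lfloor d/2\rfloor+2$ and $\lceil d/2\rceil+3$.

**Corollary 7 (Per-position ambiguity).** In the setting of Theorem 4, let $K\le d+1$. Consider a prompt whose $K$-th and $(K+1)$-th logits differ. Its feasible distributions are the softmax image of a polyhedron of dimension $d+1-K$. If $V\ge d+K$ and $s\ne0$, their TV diameter is strictly less than $U_K$.

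Both statements are proved in Appendix A.5.

## 4 Recovery from Finitely Many Prompts

Fix $\Lambda>1$. Call a distribution of hidden states *admissible* if $h/\|h\|$ has density in $[1/\Lambda,\Lambda]$ relative to the uniform distribution on the sphere.

**Theorem 8 (Exact recovery exponent).** Let $W$ be regular, let $d/2+3\le K\le d+1$, and put $q=d+2-K$. There are $c,C,\varepsilon_0>0$, depending only on $W,K,\Lambda$, such that the following hold for all $N\ge1$ and $0<\varepsilon\le\varepsilon_0$.

1. For independent hidden states from any admissible distribution,
$$e^{-CN\varepsilon^q}\ \le\ \Pr(\Delta_N\ge\varepsilon)\ \le\ Ce^{-cN\varepsilon^q}.$$
2. There are a regular head $W'$ with $\|W'-W\|\le C\varepsilon$ and an admissible distribution $\nu'$ with the following property. Under at least one of $(W,\text{uniform})$ and $(W',\nu')$, any given estimator of the logit space has error at least $\varepsilon/2$ with probability at least $\frac12e^{-CN\varepsilon^q}$.

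*Proof sketch (full proof in Appendices A.6 and A.7).*

**Upper bound.** A minimal dependence involves $d+2$ tokens, of which $K$ can be revealed. Lemma 5 is tight to within $O(\varepsilon)$ when the other $q$ lie within $\varepsilon$ of the threshold. This event has probability of order $\varepsilon^q$, and finitely many such events control every direction in which $L$ can move.

**Lower bound.** Perturb the head by $O(\varepsilon)$ and warp the hidden states to compensate. The response is preserved unless the logits of ranks $K,\dots,d+2$ lie within $O(\varepsilon)$ of each other. The warp can be chosen to keep the distribution admissible. ∎

**Remark 9 (The value of one more logit).** Any rule that returns a member of $\mathcal H_N$ attains the rate $N^{-1/q}$. Each additional revealed logit removes one factor of $1/\varepsilon$ from the number of prompts. Once $K\ge d+2$, finitely many prompts give exact recovery (Appendix A.4).

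## 5 Interpretation

The table evaluates the results at $d=1024$, the width of the Qwen3-0.6B teacher in [1]. Its last two rows assume a regular head and admissible hidden states. We report no experiments.

| $K$ | What repeated queries determine |
|---|---|
| $\le512$ | The head is not identified, and each prompt keeps diameter $U_K$ |
| $513$ | Some regular heads are not identified |
| $514$ | Not settled here |
| $515$ to $1025$ | The head is identified, at rate $N^{-1/(1026-K)}$ |
| $\ge1026$ | The head is identified after finitely many prompts |

A top-20 API lies in the first row. There, the rank constraint alone cannot improve the single-call bounds at any given prompt. In the fourth row, censoring makes recovery of the head expensive but no longer prevents it.

## 6 Conclusion

Under top-$K$ censoring, a shared output layer becomes identifiable at half its width. Between that point and the linear-algebra threshold, identification rests on the censoring inequalities, and the recovery exponent is exactly $1/(d+2-K)$.

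**Limitations.** Whether every regular head is identified remains undecided for one value of $K$ when $d$ is even, and for two when $d$ is odd. Dense hidden-state directions and exact logits are idealizations. The constants in Theorem 8 depend on the head and may be very large. The negative results do not cover attackers who know the normalizer, the hidden-state distribution, or constraints imposed by the rest of the network.

## Appendix A. Full Proofs

### A.1 Cuts and Probes

Let $W$ be regular. For a candidate $L'$ and a set $S$ of tokens, define
$$D_{L'}(S)=\{a\in L'^\perp:\operatorname{supp}a\subset S\}.$$
This is the orthogonal complement of $L'|_S$ in $\mathbb R^S$.

A *$j$-cut* is a vector in $L$, taken up to positive scaling, with exactly $d$ zeros and $j$ positive entries. Its *cap* is the set of $d+j$ tokens on which it is nonnegative. There are finitely many cuts.

Put $r=K-3$, and assume $d/2\le r\le d$. Since $d\ge3$, we have $r\ge2$. For each 3-cut fix a representative $z^0$, with zero set $F$, positive set $P$ and cap $S=F\cup P$. We write $\operatorname{pos}(a)$ and $\operatorname{neg}(a)$ for the numbers of positive and negative entries of $a$ **in $F$**.

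Fix $p\in P$. For $i\in F$, let $e^i\in L$ equal $1$ at $i$, $0$ on $F\setminus\{i\}$, and $1/d$ at $p$. By (G1), these vectors exist, together with $z^0$ they form a basis of $L$, and
$$\sum_{i\in F}e^i=\mathbf 1. \tag{1}$$
Choose $t>0$ so small that every $z^0\pm te^i$ has the same signs as $z^0$ outside $F$.

A *probe* is a pair $(z,A)$ such that

- $z$ is $z^0$ or one of the vectors $z^0\pm te^i$;
- $A=P\cup B$, with $B\subset F$ and $|B|=r$;
- $z\ge0$ on $A$ and $z\le0$ elsewhere.

There are finitely many probes. Since $r\ge2$, the vector $z$ vanishes somewhere on $B$, so $(A,z_A)$ is a valid observation. A candidate *passes the probe within $\eta$* if it explains some $(A,s)$ with $\|s-z_A\|\le\eta$.

For small $\delta>0$, the vector $z-\delta\sum_{i\in F\setminus B}e^i$ has $A$ as its unique top-$K$ set, with gaps $z_A+O(\delta)$. Nearby vectors have the same properties. This proves:

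**(P)** For each probe and each $\eta>0$, there is a nonempty open set of hidden-state directions such that one query in this set forces every member of $\mathcal H$ to pass the probe within $\eta$.

### A.2 The Local Step

**Lemma 10.** Suppose candidates $L_n$ pass every probe within $\eta_n\to0$. Let $S$ be the cap of a 3-cut. Then $D_{L_n}(S)$ is eventually two-dimensional and converges to $D_L(S)$.

*Proof.* Write $z^i=z^0+te^i$. Let $a_n\in D_{L_n}(S)$ converge to $a$. We claim that
$$\operatorname{pos}(a_n)\le r\ \text{ infinitely often}\ \Longrightarrow\ \langle a,z^0\rangle\le0, \tag{2}$$
$$\operatorname{pos}(a_n)\le r-1\ \text{ infinitely often}\ \Longrightarrow\ \langle a,z^i\rangle\le0\ \text{ for all } i\in F. \tag{3}$$

For (2), pass to a subsequence on which one $r$-set $B$ contains all positive entries of $a_n$ in $F$. Apply Lemma 5 to the observations approximating the probe $(z^0,P\cup B)$, and take the limit. Since $z^0$ vanishes on $F\setminus B$, the limiting sum is $\langle a,z^0\rangle$. For (3), choose $B$ to contain $i$ as well, and use the probe $(z^i,P\cup B)$.

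We have $\dim D_{L_n}(S)\ge(d+3)-(d+1)=2$. Choose any planes $E_n\subset D_{L_n}(S)$, and pass to a subsequence with $E_n\to E$. We show that $E=D_L(S)$.

**Step 1: $E\perp z^0$.** Suppose not. Take any $a\in E$ with $\langle a,z^0\rangle<0$, and take $a_n\in E_n$ converging to $a$. Applying (2) to $-a_n$ shows that $\operatorname{neg}(a_n)\ge r+1$ for large $n$. Hence
$$\operatorname{pos}(a_n)\le d-r-1\le d/2-1\le r-1.$$
Taking limits and using (3),
$$\operatorname{pos}(a)\le d/2-1,\qquad \langle a,z^i\rangle\le0\quad(i\in F). \tag{4}$$

These conditions are closed in $a$, so they hold on the closed half-plane $\{a\in E:\langle a,z^0\rangle\le0\}$. Its boundary contains a pair $\pm b\ne0$. Applying (4) to both shows that $b$ is orthogonal to every $z^i$, as well as to $z^0$. Thus $b\in L^\perp$.

It also shows that $b$ has at most $d-2$ nonzero entries in $F$, hence at most $d+1$ in total. This contradicts (G2).

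**Step 2: $E=D_L(S)$.** Fix $x\in F$, and choose a unit vector $a_n\in E_n$ that vanishes at $x$. After a change of sign, $\operatorname{pos}(a_n)\le(d-1)/2<r$. Let $a\in E$ be a subsequential limit.

Step 1 and (3) give $\langle a,e^i\rangle\le0$ for every $i\in F$. By (1), these numbers sum to $\langle a,\mathbf 1\rangle$, which is zero because $\mathbf 1\in L_n$. So they all vanish, and $a\in D_L(S)$.

By (G2), $x$ is the only zero of $a$ in $S$. Two choices of $x$ therefore give independent vectors in $E\cap D_L(S)$. Both spaces have dimension two, so they are equal.

**Conclusion.** If $\dim D_{L_n}(S)\ge3$ infinitely often, we could choose $E_n$ to contain a unit vector orthogonal to $D_L(S)$. This contradicts Step 2. So eventually $D_{L_n}(S)$ is a plane, and its only subsequential limit is $D_L(S)$. ∎

### A.3 The Global Step

**Lemma 11.** The spaces $D_L(S)$, with $S$ ranging over the caps of 2-cuts, span $L^\perp$. The same holds for the caps of 3-cuts.

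*Proof.* We use the standard fact that the vertices and bounded edges of a pointed polyhedron form a connected graph. (Follow decreasing edges for a linear functional minimized only at a chosen vertex.) Taking a cross-section gives the same statement for the extreme rays and two-dimensional faces of a pointed cone.

All cones below lie in $L$ and are defined by a sign condition on each coordinate, so they are pointed. By (G1), their extreme rays have exactly $d$ zeros, and adjacent extreme rays share $d-1$ of them.

**Step 1: enlarging caps.** Let $z$ be a $j$-cut with $j\in\{1,2\}$ and cap $S$. Then $z$ is an extreme ray of
$$Q=\{x\in L: x\ge0\text{ on }S,\ x\le0\text{ off }S\}.$$
With $\theta=\min_{u\notin S}|z_u|$, the nonzero vector $z+\theta\mathbf 1$ lies in $Q$ and has a zero outside $S$. So some extreme ray of $Q$ has a zero outside $S$.

Follow a path from $z$ to that ray. The first ray with a zero outside $S$ has exactly one such zero. It is a $(j+1)$-cut whose cap contains $S$.

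It therefore suffices to treat 2-cuts. Let $y\in\mathbb R^V$ be orthogonal to all their spaces $D_L(S)$. We must show that $y\in L$. On the cap of each 2-cut, and hence of each 1-cut, $y$ agrees with an element of $L$. This element is unique by (G1). We call it the *fit* of the cut.

**Step 2: polygons.** For a set $G$ of $d-2$ tokens and distinct $v,v'\notin G$, put
$$Q(G;v,v')=\{x\in L:\ x_G=0,\ x_v\ge0,\ x_{v'}\ge0,\ x_u\le0\text{ otherwise}\}.$$
When three-dimensional, this is a cone over a polygon. On each side exactly one coordinate outside $G$ vanishes identically. Call that token the *label* of the side. Distinct sides have distinct labels.

Consider a side with label $u\notin\{v,v'\}$. Each of its ends has just one further zero, so it is a 1-cut or a 2-cut. Both caps contain the $d+1$ tokens $G\cup\{u,v,v'\}$. By (G1), *the two ends of such a side have the same fit*.

**Step 3: all 1-cuts positive at a token $v$ have the same fit.** These cuts are the vertices of the pointed polyhedron
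$$\{x\in L:x_v=1,\ x_u\le0\text{ for }u\ne v\}.$$
It is nonempty because $v$ can be the argmax. It suffices to compare the ends of a bounded edge. Let $H$ be their common zero set, so $|H|=d-1$.

For each $i\in H$, the cone $Q(H\setminus\{i\};v,i)$ is three-dimensional. Indeed, (G1) lets us raise coordinate $i$ slightly from an interior point of the edge while keeping the other zeros. The side labelled $i$ is generated by the two ends of the edge. If, for some $i$, this cone has no side labelled $v$, then its remaining sides join the two ends, and Step 2 applies.

Suppose instead that there is a side labelled $v$ for every $i\in H$. That side contains a vector $x^i$ which equals $1$ at $i$, vanishes on the rest of $H\cup\{v\}$, and is nonpositive elsewhere. Let $x^v$ be any point of the edge, and set
$$x=\sum_{i\in H\cup\{v\}}x^i-\mathbf 1.$$
This vector vanishes on $H\cup\{v\}$ and is negative elsewhere. It is therefore a nonzero element of the side generated by the two ends, and $x_v=0$. But both ends are positive at $v$, a contradiction.

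Write $f_v$ for the common fit.

**Step 4: all $f_v$ coincide.** Let $v,v'$ lie on a facet of $\operatorname{conv}(w_1,\dots,w_V)$. This facet gives a 0-cut $z$ with zero set $F$. By (G1), the cone $Q(F\setminus\{v,v'\};v,v')$ is three-dimensional, and its sides labelled $v$ and $v'$ meet at $z$.

The other ends of those sides are 1-cuts, positive at $v'$ and at $v$ respectively. The remaining sides join them, so $f_v=f_{v'}$ by Step 2.

Every token is a vertex of the polytope, and the graph of the polytope is connected. Hence all $f_v$ equal one $f\in L$. Since $f_v$ agrees with $y$ at $v$, we obtain $y=f$. ∎

### A.4 Proof of Theorem 4

A candidate that explains a top-$K$ observation also explains its truncation to fewer tokens. We may therefore take $K=\lceil d/2\rceil+3$, which satisfies the assumption of A.1. The next statement holds for every $K$ allowed there.

**(S)** For each $\varepsilon>0$ there is $\eta>0$ such that every candidate passing all probes within $\eta$ is at distance less than $\varepsilon$ from $L$.

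To prove (S), let $L_n$ pass all probes within $\eta_n\to0$. By Lemma 10, $\dim L_n|_S=d+1$ eventually on the cap $S$ of any 3-cut. Thus $\dim L_n=d+1$.

By Lemma 11, $L^\perp$ has a basis drawn from the spaces $D_L(S)$. By Lemma 10, each basis vector is a limit of vectors in $L_n^\perp$. These vectors eventually form a basis of $L_n^\perp$, so $L_n\to L$. This proves (S).

A dense sequence meets each of the finitely many open sets in (P) after finitely many prompts. Combining (P) and (S) gives $\Delta_N\to0$. ∎

For the last claim of Remark 9, let $K\ge d+2$. The cap $S$ of a 2-cut is the top-$(d+2)$ set for an open cone of hidden states. Any $d$ independent states in that cone force $L'|_S=L|_S$. Doing this for each cap gives $L'=L$ by Lemma 11.

### A.5 Proofs of Proposition 6 and Corollary 7

*Proof of Proposition 6.* Take $w_v=(\xi_v,\xi_v^2,\dots,\xi_v^d)$ with $\xi_1<\dots<\xi_V$. This head is regular. Increase $\xi_V$ to obtain a second logit space $L'$. The first $d+1$ rows are unchanged and the last row moves, so $L'\neq L$. In both spaces, the sign patterns without zeros are exactly those with at most $d$ sign changes.

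Suppose $L'$ fails to explain a teacher observation $(A,s)$. Then $s\neq0$, and $(s,0)\notin L'+\mathbb R_{\ge0}^{A^c}$. Farkas's lemma gives a nonzero $a\in L'^\perp$ whose positive set $J$ lies in $A$.

Consider the sign pattern that is $+$ on $J$ and $-$ elsewhere.

- If $J\neq A$, it has at most $2(K-1)\le d$ sign changes.
- If $J=A$, it occurs in $L$. Indeed, the teacher's vector $z-\tau\mathbf 1$ is nonzero, and (G1) lets us perturb its zeros to any signs.

In either case some $z'\in L'$ has this pattern. Then $\langle a,z'\rangle>0$, a contradiction. ∎

*Proof of Corollary 7.* By Theorem 4, the feasible logits form the polyhedron $\{z'\in L:z'_A=s,\ z'_{A^c}\le0\}$. The $K$ equations are independent by (G1), and the teacher satisfies the inequalities strictly. This gives the dimension.

Two compatible distributions with tail masses $m_1,m_2$ have proportional entries on $A$. Their TV distance is thus at most $\max(m_1,m_2)$, as in [1]. A diameter of $U_K$ would require feasible tail masses tending to $U_K$, which forces all censored logits to tend to $0$. The limit $(s,0)$ would be a nonzero element of $L$ with at least $V-K+1>d$ zeros, contrary to (G1). ∎

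### A.6 Proof of Theorem 8: Upper Bound

Now $d/2\le r\le d-2$. Constants may depend on $W,K,\Lambda$ and may change from line to line.

**Balanced dependences.** Fix a 3-cut. Call a unit vector $a\in D_L(S)$ *balanced* if it vanishes at some $x\in F$ and satisfies $\operatorname{pos}(a)\le r-1$ and $\operatorname{neg}(a)\le r$.

By (G2), the coordinates in $F$ are pairwise independent linear forms on the plane $D_L(S)$. Their zeros cut its unit circle into $2d$ arcs. The value of $\operatorname{pos}$ changes by one between adjacent arcs, and its values on opposite arcs sum to $d$. Some arc therefore has $\operatorname{pos}=\lceil d/2\rceil$.

The endpoints of this arc are independent. Each satisfies $\operatorname{pos},\operatorname{neg}\le r$ and $\operatorname{pos}+\operatorname{neg}=d-1<2r$, so each is balanced up to sign. By Lemma 11, $L^\perp$ has a basis of balanced vectors. Fix such a basis.

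**Probes for one dependence.** Let $a$ be a basis vector, with zero $x$ and support $T=S\setminus\{x\}$. Consider the pairs $(\sigma,z)$ given by
$$(+1,z^0),\qquad(+1,z^0+te^i)\ \ (i\in F\setminus\{x\}),\qquad(-1,z^0),\qquad(-1,z^0-te^x).$$
For each pair, choose an $r$-set $B\subset F\setminus\{x\}$ containing the positive entries of $\sigma a$ in $F$. For the second kind of pair, require also $i\in B$. Balance makes these choices possible.

Put $A=P\cup B$. Then $(z,A)$ is a probe, $\sigma a\le0$ off $A$, and $z$ vanishes on the $q$ tokens of $T\setminus A$.

Let $\psi$ be a linear form on $L$ with $\psi(\mathbf 1)=0$. If $\sigma\psi(z)\le0$ for all these pairs, then $\psi(z^0)=0$ and $\psi(e^i)\le0$ for every $i\in F$. By (1), $\psi=0$. Compactness therefore gives $\kappa>0$ such that
$$\max_{(\sigma,z)}\sigma\psi(z)\ge\kappa\|\psi\|\qquad\text{whenever }\psi(\mathbf 1)=0. \tag{5}$$

**Probability of a hit.** Call a prompt an *$\eta$-hit* of $(z,A)$ if its logits, after a shift and a positive rescaling, form a vector $\tilde z$ such that

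- $A$ is its unique top-$K$ set, with threshold $0$;
- $\|\tilde z-z\|\le\kappa/2$;
- $\tilde z_u\ge-\eta$ for $u\in T\setminus A$.

Choose $b\in B$ with $z_b=0$. By (G1), the entries of $\tilde z=Wh-(Wh)_b\mathbf 1$ on $(F\setminus\{b\})\cup\{p\}$ are linear coordinates for $h$. Consider the box
$$\tilde z_u\in(-\eta,0)\ \ (u\in T\setminus A),\qquad \tilde z_x\in(z_x-\gamma,z_x),$$
$$\tilde z_v\in(z_v,z_v+\gamma)\ \ \bigl(v\in(B\setminus\{b\})\cup\{p\}\bigr).$$
For a small fixed $\gamma$ and all $\eta\le\gamma$, every point of this box is an $\eta$-hit. The box lies in a fixed ball and has volume at least $c\eta^q$. Its set of directions thus has spherical measure at least $c\eta^q$. By admissibility, a prompt is an $\eta$-hit with probability at least $c\eta^q$.

**From hits to accuracy.** Let $L'\in\mathcal H_N$ lie within a small fixed distance $\varepsilon_1$ of $L$. Then $\dim L'=d+1$, and $D_{L'}(T)$ is spanned by a unit vector $a'$ close to $a$, with the same signs. For an $\eta$-hit $\tilde z$, Lemma 5 applied to $\sigma a'$ gives
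$$\sigma\langle a',\tilde z\rangle\le\sum_{u\in T\setminus A}|\tilde z_u|\le q\eta.$$
Suppose all the chosen probes are hit. Apply (5) to $\psi=\langle a',\cdot\rangle|_L$, which vanishes at $\mathbf 1$ and has norm $\|\Pi_La'\|$. We obtain
$$\kappa\|\Pi_La'\|\le q\eta+\tfrac\kappa2\|\Pi_La'\|,$$
so $\|\Pi_La'\|\le2q\eta/\kappa$.

For small $\varepsilon_1$, the vectors $a'$ form a basis of $L'^\perp$ with uniformly bounded condition number. Since $L$ and $L'$ have equal dimension,
$$\operatorname{dist}(L,L')=\|\Pi_L\Pi_{L'^\perp}\|_{\rm op}\le C_1\eta.$$

By (P) and (S), all of $\mathcal H_N$ lies within $\varepsilon_1$ of $L$, except with probability at most $Ce^{-cN}$. Take $\eta=\varepsilon/(2C_1)$. A union bound over the finitely many probes gives $\Pr(\Delta_N\ge\varepsilon)\le Ce^{-cN\varepsilon^q}$. ∎

### A.7 Proof of Theorem 8: Lower Bounds

**The competing head.** Choose unit vectors $a\in L^\perp$ and $g\in\mathbb R^d$, and set
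$$W'=W+\varepsilon(\|W\|+1)\,ag^\top .$$
For small $\varepsilon$, this head is regular and $\|W'g\|\le\|W\|+1$. Its logit space $L'$ satisfies
$$\operatorname{dist}(L,L')\ge\frac{\|\Pi_{L^\perp}W'g\|}{\|W'g\|}\ge\varepsilon.$$

For each set $T$ of $d+1$ tokens, (G1) provides a matrix $R_T=I+O(\varepsilon)$ such that
$$W'R_Th=Wh+y_T(h)\pmod{\mathbb R\mathbf 1},\qquad y_T(h)|_T=0,\qquad\|y_T(h)\|\le C\varepsilon\|h\|.$$

**The warp.** Write $z=Wh$, and let $\tau$ be its $K$-th largest entry. For a large constant $M$ and $\varepsilon\le1/M$, define
$$\beta_T(h)=\Bigl(\tau-\max_{u\notin T}z_u\Bigr)_+,\qquad \omega_T(h)=\frac{\beta_T(h)}{\max\{\sum_{T'}\beta_{T'}(h),\ M\varepsilon\|h\|\}},$$
$$\Phi(h)=h+\sum_T\omega_T(h)(R_T-I)h,\qquad \Phi(0)=0.$$
In the next two paragraphs, $C$ does not depend on $M$.

**The warp preserves admissibility.** The numerator and denominator of $\omega_T$ are $C$-Lipschitz, and $0\le\omega_T\le1$. Hence $\|\nabla\omega_T\|\le C/(M\varepsilon\|h\|)$ almost everywhere. It follows that $\Phi-I$ is $\delta$-Lipschitz, with $\delta\le C(\varepsilon+1/M)$.

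For large $M$, the map $\Phi$ is therefore a positively homogeneous bijection that changes distances by factors in $[1-\delta,1+\delta]$. The image of the unit ball lies between the balls of radii $1\pm\delta$, and volumes change by factors between $(1\pm\delta)^d$. So, if $h$ is uniform in the unit ball, the direction of $\Phi(h)$ has density between
$$\Bigl(\frac{1-\delta}{1+\delta}\Bigr)^d\quad\text{and}\quad\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^d.$$
For large $M$, the distribution $\nu'$ of $\Phi(h)$ is admissible.

**The warp usually preserves the response.** Call $h$ *good* if $z$ has no ties and $\sum_T\beta_T(h)\ge M\varepsilon\|h\|$. For good $h$ the weights sum to one, so
$$W'\Phi(h)=z+\sum_T\omega_T(h)\,y_T(h)\pmod{\mathbb R\mathbf 1}.$$
Coordinate $u$ of the sum involves only sets $T\not\ni u$. For these sets, $\omega_T\le(\tau-z_u)_+/(M\varepsilon\|h\|)$. That coordinate thus has absolute value at most
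$$\frac CM(\tau-z_u)_+\le\frac12(\tau-z_u)_+$$
for large $M$. The top $K$ logits are unchanged, and all others stay strictly below $\tau$. Hence $(W,h)$ and $(W',\Phi(h))$ give the same response. Fix such an $M$.

**Bad states are rare.** Ties have probability zero. Taking $T$ to be the top $d+1$ tokens shows that $\sum_T\beta_T\ge z_{(K)}-z_{(d+2)}$, where $z_{(j)}$ is the $j$-th largest logit. Any other bad state therefore has $q+1$ logits within $M\varepsilon\|h\|$ of each other.

By affine independence, this confines $q$ independent linear forms in $h/\|h\|$ to $[-M\varepsilon,M\varepsilon]$. Since $q\le d-1$, a union bound over the tokens shows that $\Pr(h\text{ is bad})\le C\varepsilon^q$ under every admissible distribution.

**Conclusion.** For small $\varepsilon$, all $N$ states are good with probability at least $e^{-CN\varepsilon^q}$. On this event $L'\in\mathcal H_N$, which proves the lower bound in part 1.

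For part 2, couple the two experiments by $h\mapsto\Phi(h)$, and give the estimator the same internal randomness in both. When all states are good, it returns the same answer in both experiments. That answer is at distance at least $\varepsilon/2$ from $L$ or from $L'$. The two error probabilities therefore sum to at least $e^{-CN\varepsilon^q}$. ∎
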